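\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{All trade-offs between message length and total disclosure\\ for two receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A sender holds strings $x,y,z,w$ and sends messages $p,q$ over two open channels. The first receiver knows $x$ and needs $y$, the second knows $w$ and needs $z$. Vereshchagin showed that for $w=x$ and for $w=y$ the Kolmogorov complexities of the messages and the information they disclose cannot always be minimized together. We describe, with logarithmic accuracy, all trade-offs that can occur between $C(p)$, $C(q)$ and the total disclosure, in these two networks and in the general one. Apart from the obvious lower bounds and at most three points that are always attainable, the only constraint is monotonicity. A given trade-off is realized by strings of length $O(n^2)$, where $n$ bounds $C(y|x)$ and $C(z|w)$. For $w=x$ and $w=y$ the description also covers the disclosure about $x$. For these two networks we also find the largest unavoidable excess of disclosure for strings of length $n$. It equals $n-\delta-3\eps+O(\log n)$ if each message may have $\delta$ extra bits, each receiver may use $\eps$ bits of advice, and $\delta+3\eps\le n$.
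\end{abstract}

\section{Introduction}\label{s1}

Suppose that a sender holds a tuple of binary strings $X=(x,y,z,w)$ and is connected by open channels to two receivers. The first receiver knows $x$ and must recover $y$ from a message $p$. The second one knows $w$ and must recover $z$ from a message $q$. Recovery is understood in the sense of Kolmogorov complexity: $C(y|p,x)$ and $C(z|q,w)$ should be negligible. An eavesdropper reads both channels. The sender would like the complexities $C(p),C(q)$ to be small, and would also like the eavesdropper to learn little. The information $I(p,q:X)$ is called the \emph{total disclosure}, and the information in $(p,q)$ about the receivers' private inputs is called the \emph{private disclosure}.

The lengths of messages in networks of this kind were studied in~\cite{bglvz,muchnik,shen,vermuch}, and secrecy was studied in~\cite{much,romzim}. The problem above is due to Vereshchagin~\cite{ver}. He considered the general network and five special cases, labelled (a)--(f). In the networks (b), (c), (d) all the quantities can be minimized at once, so there is no trade-off. We deal with the other three and keep their labels:
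\begin{center}
\begin{tabular}{c|l|l}
network & first receiver & second receiver\\ \hline
(a) & knows $x$, needs $y$ & knows $w$, needs $z$\\
(e) & knows $x$, needs $y$ & knows $w=x$, needs $z$\\
(f) & knows $x$, needs $y$ & knows $w=y$, needs $z$
\end{tabular}
\end{center}
In the networks (e) and (f) the private disclosure is $I(p,q:x)$.

The main result of~\cite{ver} is that in the networks (e) and (f) the minima cannot always be attained together. For some triples $x,y,z$, all nearly shortest messages disclose more than the minimum, by a constant fraction of the length of the strings. Thus a trade-off exists. This leaves open what it may look like. For instance, does every extra bit of a message buy some privacy? Can one interpolate between two transmissions, or move the extra bits from one channel to the other?

We answer these questions by finding all possible trade-offs. Our results, which hold with logarithmic accuracy, are as follows.
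\begin{itemize}
\item For each of the networks (a), (e), (f) we characterize the sets that occur as the set of attainable triples (complexity of $p$, complexity of $q$, total disclosure). Such a set is upward closed, obeys the obvious lower bounds, and contains one, two or three standard points, depending on the network. \emph{Every} set with these properties occurs, for strings of length $O(n^2)$, where $n$ bounds $C(y|x)$ and $C(z|w)$. For (e) and (f) this also describes all trade-offs with the private disclosure. This is our main result (Theorems~\ref{th-nec} and~\ref{th-main}).
\item For the networks (e), (f) we find the largest possible gap for strings of length $n$ (Theorem~\ref{th-gap}). Let the messages exceed their minimal complexities by at most $\delta$, let each receiver use $\eps$ bits of advice, and assume $\delta+3\eps\le n$. Then the gap is $n-\delta-3\eps$, both for the total and for the private disclosure. In the setting of~\cite{ver} this raises the gap for the private disclosure from $1/9$ to $1/5$ of the length, and shows that $1/5$ is optimal for both disclosures.
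\end{itemize}

Here is an instance of the first result for the network (e). Let $h\le n$ and let
$$
\varphi\colon\{0,\dots,h\}^2\to\{0,\dots,n-h\}
$$
be any function that is non-increasing in each argument and vanishes when one of the arguments equals $h$. Then there are $x,y,z$ with $C(y|x)=C(z|x)=n$ and $C(y,z|x)=n+h$ such that the least private disclosure for messages of complexities at most $n+\alpha$ and $n+\beta$ is $\varphi(\alpha,\beta)$. (Both the arguments and the values are understood with accuracy $O(\log n)$.) So the answer to all three questions above is negative.

Theorems saying that all shapes are possible are known for the rate-distortion function of a single string~\cite{vv}, and our main theorem is modelled on them. The proof is different from the enumeration arguments of~\cite{ver}. We join the data of the two receivers by a two-dimensional array of random permutations. Messages of given lengths can undo a prescribed part of this array, and a hybrid argument shows that the rest is of no use to any pair of messages of these lengths.

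Section~\ref{s2} fixes the notation. Section~\ref{s3} defines the trade-off regions and recalls what is known about them. The new theorems are stated and proved in Section~\ref{s4}.

\section{Preliminaries}\label{s2}

The length of a binary string $u$ is $|u|$, and its $l$th bit is $u_l$. The notation $u_{\le l}$, $u_{<l}$, $u_{\ge l}$, $u_{>l}$ refers to its prefixes and suffixes. Tuples of strings are encoded by strings $[u,v,\dots]$ of linear length. Logarithms are binary, and always $n\ge2$.

Fix an optimal programming language $U$. That is, $U$ is partial computable, and for every partial computable $F$ there is a string $t$ such that $U(tp,x)=F(p,x)$ for all $p,x$. Put
$$
C(y|x)=\min\{|p| : U(p,x)=y\},\qquad I(x:y)=C(y)-C(y|x),
$$
where $C(y)$ is the complexity with the empty condition. The constants in $O(\cdot)$ depend only on $U$. We use the following standard facts (see~\cite{SUV} for the first three).
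\begin{itemize}
\item \textbf{Chain rule}: $C(x,y|z)=C(x|z)+C(y|x,z)+O(\log C(x,y|z))$.
\item \textbf{Commutativity of information}: $I(x:y)=I(y:x)+O(\log C(x,y))$.
\item The relation $C(y|x)\le i$ is computably enumerable. By \emph{the shortest program} for $y$ relative to $x$ we mean the first one found by running all programs of length $C(y|x)$ in parallel. It can be computed from $x$, $y$ and $C(y|x)$.
\item \textbf{Hoeffding's inequality}~\cite{hoef}: the average of $K$ independent random variables with values in $[-1,1]$ exceeds its expectation by more than $\gamma>0$ with probability at most $\exp(-\gamma^2K/2)$.
\end{itemize}

\section{Trade-off regions: definitions and previous results}\label{s3}

\subsection{Main definitions}

A \emph{tuple} for a network is a quadruple $X=(x,y,z,w)$, where $w=x$ for (e) and $w=y$ for (f).

\begin{definition}
A pair $(p,q)$ is \emph{$\eps$-decodable} for $X$ if $C(y|p,x)\le\eps$ and $C(z|q,w)\le\eps$. Following~\cite{ver}, we call it an \emph{$\eps$ information transmission} if in addition $C(p|X)\le\eps$ and $C(q|X)\le\eps$.
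\end{definition}

For an $\eps$ information transmission and strings of length at most $n$, the total disclosure equals $C(p,q)$ with accuracy $2\eps+O(\log n)$. A decodable pair is more general, since it may contain random bits of the sender. Our lower bounds will hold for all decodable pairs.

\begin{definition}
The \emph{region} $R_\eps(X)$ consists of all $(P,Q,T)\in\mathbb N^3$ for which there is an $\eps$ information transmission with $C(p)\le P$, $C(q)\le Q$ and $C(p,q)\le T$.

A point \emph{dominates} another one if it is at least as large in each coordinate. Sets $R,R'\subseteq\mathbb N^3$ are \emph{$D$-close} if $R+(D,D,D)\subseteq R'$ and $R'+(D,D,D)\subseteq R$.
\end{definition}

\begin{definition}\label{d-adm}
\emph{Parameters} for a network are positive integers $a,b,c$ with $a\le c\le a+b$, where we also require $b\le c$ for (e) and $c=\max\{a,b\}$ for (a). The \emph{basic points} are
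\begin{center}
\begin{tabular}{ll}
for (a): & $(a,b,a+b)$;\\
for (e): & $(a,b,a+b)$, \ $(c,b,c)$, \ $(a,c,c)$;\\
for (f): & $(a,b,a+b)$, \ $(c,b,\max\{b,c\})$.
\end{tabular}
\end{center}
A set $R\subseteq\mathbb N^3$ is \emph{admissible} if it is upward closed, contains the basic points, and each of its minimal points $(P,Q,T)$ satisfies
\begin{equation}\label{eq-adm}
a\le P\le T,\qquad b\le Q\le T,\qquad c\le T.
\end{equation}
\end{definition}

Comparison with the basic points shows that every minimal point of an admissible set also satisfies
\begin{equation}\label{eq-min}
T\le a+b;\qquad P\le c\ \text{ for (e) and (f)};\qquad Q\le c\ \text{ for (e)}.
\end{equation}
Let $C(R)$ denote the complexity of the list of minimal points of $R$. If $a,b\le n$, then $C(R)=O(n^2)$. Indeed, for each $P\le 2n$ the least possible $T$ is a monotone function of $Q\le 2n$, and such a function is described by $O(n)$ bits.

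The \emph{parameters of a tuple} $X$ are
$$
a=C(y|x),\qquad b=C(z|w),\qquad c=C(y,z|x),
$$
except that $c=\max\{a,b\}$ for the network (a). For strings of length at most $n$ they meet the requirements of Definition~\ref{d-adm} with accuracy $O(\log n)$.

\subsection{Cuts and An.~Muchnik's theorem}

The two lemmas of this subsection are essentially contained in~\cite{ver}. We give the short proofs.

\begin{lemma}\label{l-cut}
Let $X$ be a tuple of strings of length at most $n$ with parameters $a,b,c$, and let $(p,q)$ be $\eps$-decodable. Then, with accuracy $O(\log n)$,
$$
C(p)\ge a-\eps,\qquad C(q)\ge b-\eps,\qquad C(p,q)\ge I(p,q:X).
$$
In the networks (e) and (f) we also have, with the same accuracy,
\begin{equation}\label{eq-priv}
c-2\eps\le I(p,q:X)-I(p,q:x)\le c,
\end{equation}
and hence $C(p,q)\ge c-2\eps$.
\end{lemma}
\begin{proof}
The first three inequalities are obtained by composing programs. By the Chain rule, the difference in~\eqref{eq-priv} equals $C(y,z|x)-C(y,z|x,p,q)$. In both networks the subtracted term is at most $2\eps$, since we can decode first $y$ and then $z$.
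\end{proof}

\begin{theorem}[\cite{muchnik}]\label{th-much}
For all strings $u,v^1,v^2$ of length at most $n$ there is a string $f$ of length $\max_i C(u|v^i)$ with the following properties. First, $C(f|u)=O(\log n)$. Second, for $i=1,2$ the prefix $f^i$ of $f$ of length $C(u|v^i)$ satisfies $C(u|f^i,v^i)=O(\log n)$.
\end{theorem}

We call $f$ a \emph{Muchnik code of $u$ for the conditions $v^1,v^2$}. The prefix $f^i$ is incompressible relative to $v^i$ with accuracy $O(\log n)$. Therefore every prefix $f'$ of $f$ satisfies
\begin{equation}\label{eq-prefix}
C(f'|v^i)\ge\min\{|f'|,C(u|v^i)\}-O(\log n).
\end{equation}

\begin{lemma}\label{l-basic}
Let $X$ be a tuple of strings of length at most $n$, and let $(P,Q,T)$ be a basic point formed from its parameters. Then there is an $O(\log n)$ information transmission with $|p|\le P$, $|q|\le Q$ and $C(p,q)\le T$, with accuracy $O(\log n)$.
\end{lemma}
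\begin{proof}
For $(a,b,a+b)$ take the shortest programs for $y$ relative to $x$ and for $z$ relative to $w$. For $(c,b,c)$ in the network (e), let $q$ be the shortest program for $z$ relative to $x$, and let $p$ be $q$ followed by the shortest program for $y$ relative to $[x,z]$. The point $(a,c,c)$ is symmetric. For $(c,b,\max\{b,c\})$ in the network (f), take the two prefixes of a Muchnik code of $[y,z]$ for the conditions $x$ and $y$.
\end{proof}

\subsection{Simultaneous minimization}\label{s-prev}

In the networks (e) and (f), the minimal total disclosure is $M=\max\{b,c\}$ and the minimal private disclosure is $M-c$, see~\cite{ver}. We call
$$
I(p,q:X)-M\qquad\text{and}\qquad I(p,q:x)-(M-c)
$$
the \emph{total excess} and the \emph{private excess} of the pair $(p,q)$.

The main theorems of~\cite{ver} provide, for every $\eps$, strings $x,y,z$ such that each $\eps$-decodable pair with $C(p)\le a+\eps$ and $C(q)\le b+\eps$ has excess at least $\eps$. (There the two disclosures are measured by $C(p,q)$ and $I(x:p,q)$, and the accuracy is $O(1)$.) For the total excess, the strings have length $8\eps$ in the network (e), which is lowered to $5\eps$ in a remark, and $5\eps$ in the network (f). For the private excess they have length $9\eps$ in both networks. In terms of regions, these theorems exclude a neighbourhood of the corner point $(a,b,M)$.

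For the network (a), even the minimal total disclosure is not determined by the complexities of $x,y,z,w$ and their tuples. This is derived in~\cite{ver} from the results of~\cite{vermuch}.

\section{Main results}\label{s4}

\subsection{The regions of the networks (a), (e), (f)}

The regions of tuples are exactly the admissible sets. One direction follows from the lemmas above.

\begin{theorem}\label{th-nec}
There is a constant $d$ with the following property. Let $X$ be a tuple of strings of length at most $n$ for one of the networks (a), (e), (f), and let $\eps\ge d\log n$. Then $R_\eps(X)$ is $O(\eps)$-close to an admissible set whose parameters differ from those of $X$ by $O(\log n)$.
\end{theorem}
\begin{proof}
Change the parameters of $X$ by $O(\log n)$ so that they meet the requirements of Definition~\ref{d-adm}. Let $R$ be the upward closure of the basic points and of the points
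$$
\bigl(\min\{C(p),C(p,q)\}+D,\ \min\{C(q),C(p,q)\}+D,\ C(p,q)+D\bigr),
$$
where $(p,q)$ ranges over the $\eps$ information transmissions. By Lemma~\ref{l-cut}, for a suitable $D=O(\eps)$ all these points satisfy~\eqref{eq-adm}. Thus $R$ is admissible, and it contains $R_\eps(X)+(D,D,D)$.

Conversely, the displayed points belong to $R_\eps(X)$, because $C(p),C(q)\le C(p,q)+O(1)$. By Lemma~\ref{l-basic}, so do the basic points after a shift by $O(\log n)$.
\end{proof}

The other direction is our main theorem.

\begin{theorem}\label{th-main}
Let $R$ be an admissible set for one of the networks (a), (e), (f), with parameters $a,b,c$, where $a,b\le n$. Then there is a tuple $X$ for this network whose strings have length $O(n+C(R))=O(n^2)$, whose parameters equal $a,b,c$ with accuracy $O(1)$, and which has the following properties.

(1) For every $(P,Q,T)\in R$ there is an $O(\log n)$ information transmission with
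$$
|p|\le P,\qquad |q|\le Q,\qquad C(p,q)\le T+O(\log n).
$$

(2) For every $\eps$ and every $\eps$-decodable pair $(p,q)$,
$$
\bigl(C(p)+\eps+D,\ \ C(q)+\eps+D,\ \ I(p,q:X)+2\eps+D\bigr)\in R,
$$
where $D=O(\log(n+C(p,q)))$.
\end{theorem}

In particular, $R_\eps(X)$ is $O(\eps)$-close to $R$ for all $\eps\ge d\log n$, where $d$ is a constant. In the networks (e) and (f), the inequalities~\eqref{eq-priv} turn the theorem into a statement about the private disclosure. Namely, in (1) we get $I(p,q:x)\le T-c+O(\log n)$, and in (2) we may replace $I(p,q:X)$ by $I(p,q:x)+c$. The example in the Introduction is obtained by letting $R$ be the upward closure of the points $(n+\alpha,\,n+\beta,\,n+h+\varphi(\alpha,\beta))$.

The proof occupies the next three subsections. We first reduce lower bounds for disclosure to a counting statement. Then we construct a distribution with a prescribed amount of usable correlation. Finally, we draw $X$ from that distribution.

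\subsection{From counting to disclosure}

Say that a pair $(p,q)$ \emph{serves} the tuple $X$ if $U(p,x)=y$ and $U(q,w)=z$. A \emph{$(P,Q,T)$-scheme} is a set of at most $2^T$ pairs that has at most $2^P$ different first components and at most $2^Q$ different second components. Here $T\in\mathbb N$ and $P,Q\in\mathbb N\cup\{\infty\}$. A scheme serves $X$ if one of its pairs does. A scheme need not be simple in any sense.

The sampling step in the next proof is in the spirit of the argument from~\cite{vv} that an object with many descriptions has a simpler one.

\begin{lemma}\label{l-count}
There is a constant $d_0$ with the following property. Let $X$ be a random tuple with finitely many values, and let $H$ be a finite set of triples. Assume that for every $(P,Q,T)\in H$, every $(P,Q,T)$-scheme serves $X$ with probability at most $\gamma$. Then with probability at least $1-2\gamma|H|$ the following holds for all $(P,Q,T)\in H$, all $\eps$ and all $\eps$-decodable pairs $(p,q)$:
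\begin{equation}\label{eq-count}
C(p)+\eps+\Delta\le P\ \text{ and }\ C(q)+\eps+\Delta\le Q
\quad\Longrightarrow\quad I(p,q:X)+2\eps+\Delta>T.
\end{equation}
Here $\Delta=\lceil d_0\log N\rceil$, and $N\ge2$ is any upper bound for $C(p)$, $C(q)$ and the lengths of the strings in $X$.
\end{lemma}
\begin{proof}
Give each pair of complexity $\tau$ the weight $2^{-\tau-1}(\tau+1)^{-2}$. The total weight is less than~1. Fix $(P,Q,T)\in H$, and let $W(X)$ be the weight of all pairs $(p',q')$ that serve $X$ and have $|p'|<P$, $|q'|<Q$.

Make $2^T$ independent draws, in which each pair appears with probability equal to its weight (with the remaining probability nothing is drawn). Keep the pairs with $|p'|<P$, $|q'|<Q$. They form a $(P,Q,T)$-scheme. A fixed tuple with $W(X)\ge2^{-T}$ is served by this scheme with probability greater than $1/2$. Averaging over $X$, we get $\Pr[W(X)\ge2^{-T}]\le2\gamma$. So it suffices to derive~\eqref{eq-count} from $W(X)<2^{-T}$.

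Let $(p,q)$ be $\eps$-decodable and satisfy the premise of~\eqref{eq-count}. Join the shortest program for $p$ and the shortest program for $y$ relative to $[p,x]$, and do the same for $q$. We obtain a pair $(p',q')$ of strings of length $O(N)$ that serves $X$ and, with accuracy $O(\log N)$, satisfies
$$
|p'|\le C(p)+\eps,\qquad |q'|\le C(q)+\eps,\qquad C(p',q'|p,q)\le2\eps.
$$
If $d_0$ is large enough, then $|p'|<P$ and $|q'|<Q$.

Let $\tau=C(p',q')$. Consider the pairs that serve $X$, have complexity at most $\tau$, and whose components have lengths at most $|p'|$ and $|q'|$, respectively. Since $W(X)<2^{-T}$, there are fewer than $2^{\tau-T+1}(\tau+1)^2$ of them. They can be enumerated given $X,\tau,|p'|,|q'|$. Hence
$$
C(p',q'|X)\le\tau-T+O(\log N).
$$
By Commutativity of information, $I(p',q':X)\ge T-O(\log N)$. The bound for $C(p',q'|p,q)$ now gives $I(p,q:X)\ge T-2\eps-O(\log N)$.
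\end{proof}

\subsection{An array of random permutations}\label{s-array}

Fix integers $0\le A,B,m\le n$ and a function
$$
\sigma\colon\{0,\dots,A\}\times\{0,\dots,B\}\to\{0,\dots,m\}
$$
that is non-decreasing in each argument. We work with strings
$$
\kappa\in\{0,1\}^{4n},\qquad s\in\{0,1\}^A,\qquad t\in\{0,1\}^B,\qquad u,v\in\{0,1\}^m.
$$
The key $\kappa$ will be known to both receivers. The first receiver will have to learn $(t,u)$, and the second one $(s,v)$. We will make $v$ a function of $\kappa,s,t,u$. Informally, messages with $\alpha$ and $\beta$ extra bits will be able to use just $\sigma(\alpha,\beta)$ of the resulting $m$ bits of correlation.

Call a triple $(i,j,l)$ with $1\le i\le A$, $1\le j\le B$, $1\le l\le m$ \emph{active} if $l>\sigma(i-1,j-1)$. For each active triple take a Boolean function $F_{ijl}$ of $4n+i+j+l-1$ bits. Define $m$-bit strings $u^0=u,u^1,\dots,u^A$ by
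\begin{equation}\label{eq-step}
u^i_l=u^{i-1}_l\oplus\bigoplus_{j:\ (i,j,l)\text{ is active}}
F_{ijl}\bigl(\kappa,s_{\le i},t_{\le j},u^{i-1}_{<l}\bigr).
\end{equation}
The change in the $l$th bit depends only on the earlier bits of $u^{i-1}$. So for fixed $\kappa,s,t$ and for every $l$, the map $u^{i-1}_{\le l}\mapsto u^i_{\le l}$ is a well defined permutation of $\{0,1\}^l$.

The first lemma says that $\sigma(\alpha,\beta)$ bits can be computed from either side.

\begin{lemma}\label{l-common}
Let $l\le\sigma(\alpha,\beta)$. Then the permutation $u_{\le l}\mapsto u^\alpha_{\le l}$ is determined by $\kappa,s_{\le\alpha},t$, and the permutation $u^\alpha_{\le l}\mapsto u^A_{\le l}$ is determined by $\kappa,s,t_{\le\beta}$.
\end{lemma}
\begin{proof}
The first claim is clear from~\eqref{eq-step}. For the second, let $(i,j,l')$ be active, with $i>\alpha$ and $l'\le l$. Then $\sigma(i-1,j-1)<l'\le\sigma(\alpha,\beta)$. As $i-1\ge\alpha$ and $\sigma$ is monotone, this forces $j\le\beta$.
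\end{proof}

The converse has to deal with arbitrary correlated messages, which need not have any common part. We model them by tests. A \emph{test with list sizes $\ell,\ell'$} consists of
\begin{itemize}
\item a set $S\subseteq\{0,1\}^{2n}\times\{0,1\}^{2n}$,
\item for every $\kappa,t,u$, a set $L(\kappa,t,u)\subseteq\{0,1\}^{2n}$ of size at most $\ell$,
\item for every $\kappa,s,v$, a set $L'(\kappa,s,v)\subseteq\{0,1\}^{2n}$ of size at most $\ell'$.
\end{itemize}
The test \emph{accepts} $(\kappa,s,t,u,v)$ if $L(\kappa,t,u)\times L'(\kappa,s,v)$ meets $S$. Note that $S$ does not depend on the key.

For $0\le l\le m$, let $\Pr_l$ be the distribution in which $\kappa,s,t,u,v_{>l}$ are uniform and independent and $v_{\le l}=u^A_{\le l}$. Thus $\Pr_0$ is the uniform distribution, and $v=u^A$ under $\Pr_m$. Put
$$
\eta=\frac1{1000n^3},\qquad k=\bigl\lceil\log(28n^3/\eta^2)\bigr\rceil=O(\log n).
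$$

\begin{lemma}\label{l-hybrid}
The functions $F_{ijl}$ can be chosen so that for all $i,j$ with $k\le i\le A$, $k\le j\le B$, every test with list sizes $2^{i-k},2^{j-k}$ satisfies
$$
\Pr\nolimits_m[\text{accept}]\le2^{\sigma(i,j)}\Pr\nolimits_0[\text{accept}]+\eta.
$$
Such functions can be computed from $n,A,B,m,\sigma$.
\end{lemma}
\begin{proof}
The density of $\Pr_l$ with respect to $\Pr_0$ is at most $2^l$. Since $m\le n$, it is enough to ensure that
\begin{equation}\label{eq-hyb}
\Pr\nolimits_l[\text{accept}]-\Pr\nolimits_{l-1}[\text{accept}]\le\eta/n
\qquad\text{whenever }\sigma(i,j)<l\le m.
\end{equation}
(This is the hybrid argument from the theory of pseudorandomness~\cite{yao}.) Let $\chi=(-1)^{v_l\oplus u^A_l}$. The density of $\Pr_l$ with respect to $\Pr_{l-1}$ is $1+\chi$. Hence the left hand side of~\eqref{eq-hyb} is the expectation of $f\chi$ under $\Pr_{l-1}$, where $f$ is the indicator of acceptance.

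Choose all the functions uniformly and independently at random. Fix $i,j,l$ as above. The triple $(i,j,l)$ is active, because $l>\sigma(i,j)\ge\sigma(i-1,j-1)$. Split the free variables of $\Pr_{l-1}$ into two groups,
$$
\theta=(\kappa,s_{\le i},t_{\le j},u_{<l}),\qquad
\xi=(s_{>i},t_{>j},u_{\ge l},v_{\ge l}).
$$
Fix $\xi$, and fix all the functions except $F_{ijl}$. There are $K=2^{4n+i+j+l-1}$ values of $\theta$. We will bound the average of $f\chi$ over $\theta$ for all tests at once.

\emph{The signs are independent.} The prefixes $u^0_{<l},\dots,u^A_{<l}$ involve only the functions whose third index is less than $l$. So they are determined by $\theta$ and do not depend on $F_{ijl}$. The same is then true of $v_{<l}=u^A_{<l}$ and, for a fixed test, of $f$. By~\eqref{eq-step},
$$
\chi=\pm(-1)^{F_{ijl}(\kappa,\,s_{\le i},\,t_{\le j},\,u^{i-1}_{<l})},
$$
where the sign in front does not depend on $F_{ijl}$. Different $\theta$ give different arguments of $F_{ijl}$, since $u_{<l}\mapsto u^{i-1}_{<l}$ is a permutation for fixed $\kappa,s,t$. Thus the $K$ values of $\chi$ are independent uniform signs. By Hoeffding's inequality, for a fixed test the average of $f\chi$ exceeds $\eta/n$ with probability at most $\exp(-\eta^2K/(2n^2))$.

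\emph{There are few tests.} Once $\xi$ is fixed, only a part of the test matters. The relevant lists $L$ are indexed by $(\kappa,t_{\le j},u_{<l})$, so there are $K2^{-i}$ of them. Each is described by $3n2^{i-k}$ bits. The relevant lists $L'$ are indexed by $(\kappa,s_{\le i},v_{<l})$, so there are $K2^{-j}$ of them, each described by $3n2^{j-k}$ bits. The set $S$ is described by $2^{4n}\le2^{-k}K$ bits. Altogether the relevant part of the test is described by at most
$$
7n2^{-k}K\le\frac{\eta^2K}{4n^2}
$$
bits.

It follows that the average of $f\chi$ exceeds $\eta/n$ for some test with probability at most
$$
\exp\bigl(-\eta^2K/(4n^2)\bigr)\le\exp(-7n2^{4n}).
$$
There are at most $n^32^{4n}$ choices of $i,j,l,\xi$. So with positive probability this happens for none of them, and averaging over $\xi$ then gives~\eqref{eq-hyb}. The required property of the functions is a finite condition, so they can be found by exhaustive search.
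\end{proof}

\subsection{Proof of Theorem~\ref{th-main}}

Let $m=a+b-c$, and choose $A,B$ according to the network:
\begin{center}
\begin{tabular}{c|ccc}
 & (a) & (e) & (f)\\ \hline
$A$ & $b$ & $c-a$ & $c-a$\\
$B$ & $a$ & $c-b$ & $a$
\end{tabular}
\end{center}
Then $0\le A,B,m\le n$. Moreover, $m+B\ge a$, with equality for (e), and $m+A\ge b$, with equality for (e) and (f). For $\alpha,\beta\ge0$ put
$$
\sigma(\alpha,\beta)=a+b-\min\{T:(a+\alpha,b+\beta,T)\in R\}.
$$
Since $R$ is admissible, $\sigma$ is non-decreasing and takes values in $\{0,\dots,m\}$. Take the functions $F_{ijl}$ that Lemma~\ref{l-hybrid} gives for its restriction to $\alpha\le A$, $\beta\le B$. Let $r$ be a fixed description of the network, of $n,a,b,c$ and of $R$, of length $C(R)+O(\log n)$. The functions $F_{ijl}$ are computable from $r$.

\paragraph{The random tuple.}
Draw $\kappa,s,t,u,v$ from $\Pr_m$. The concatenations $Y=tu$ and $Z=sv$ may be longer than $a$ and $b$. We make up for the difference by giving the receivers universal hash values~\cite{cw}. Regard $Y$ and $Z$ as elements of the fields with $2^{m+B}$ and $2^{m+A}$ elements, with $\oplus$ as addition. Draw non-zero elements $\lambda,\lambda'$ of these fields and a string $\pi\in\{0,1\}^a$, uniformly and independently of everything else. Split the products as
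$$
\lambda Y=x'y',\quad |y'|=a,\qquad\qquad \lambda'Z=w'z',\quad |z'|=b.
$$
Let $g=[r,\kappa,\lambda,\lambda']$, and define the tuple $X$ by
\begin{align*}
&x=[g,x'], && y=y', && w=[g,w'], && z=z' &&\text{for (a) and (e),}\\
&x=[g,x',y'\oplus\pi], && y=[g,\pi], && w=y, && z=z' &&\text{for (f).}
\end{align*}
For (e) both $x'$ and $w'$ are empty, so that $w=x$, as required. For (f) the string $w'$ is empty. All the strings have length $O(n+C(R))$.

We will use the following properties, in all three networks.
\begin{itemize}
\item[(i)] For fixed $\lambda,\lambda',\pi$, the pair $(x,y)$ is a function of $\kappa,t,u$, and the pair $(w,z)$ is a function of $\kappa,s,v$.
\item[(ii)] Given $x$, the strings $y$ and $Y$ are computable from each other. Given $w$, the same is true of $z$ and $Z$.
\item[(iii)] Given $x$, the string $y$ is uniformly distributed on $2^a$ values. Given $w$, the string $z$ is uniformly distributed on $2^b$ values.
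\item[(iv)] If $\kappa,s,t,u,v$ are drawn from $\Pr_0$ instead of $\Pr_m$, then every fixed pair $(p,q)$ serves $X$ with probability at most $2^{-a-b}$.
\end{itemize}
Properties (i) and (ii) are immediate. For (iii), note that $(\kappa,t,u)$ is uniform, and so is $(\kappa,s,v)$, because $u\mapsto u^A$ is a permutation for fixed $\kappa,s,t$. Thus, given $g$ and $\pi$, each of the strings $x'y'$ and $w'z'$ is uniform. In the network (f) it follows that $\pi$ is independent of $x$. For (iv), the first half of (iii) remains true under $\Pr_0$, and $Z$ becomes independent of $g,\pi,Y$. So $z$ is uniform even when $x,y,w$ are all given.

We now show that each of the three assertions of the theorem fails with small probability.

\paragraph{The parameters.}
By (iii) and the form of $y$ and $z$, we have $C(y|x)\le a+O(1)$ and $C(z|w)\le b+O(1)$, and each of the events $C(y|x)<a-5$, $C(z|w)<b-5$ has probability less than $1/32$.

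In the networks (e) and (f), the strings $z$ and $s$ are computable from each other given $x,y$, and $s$ is uniform and independent of $(x,y)$. Hence, given $x$, the pair $(y,z)$ is uniformly distributed on a set of size $2^{a+A}=2^c$ that is computable from $x$. So $C(y,z|x)\le c+O(1)$, and $C(y,z|x)<c-5$ with probability less than $1/32$. In all, the assertion about the parameters fails with probability less than $0.1$.

\paragraph{The transmissions.}
It suffices to prove (1) for the minimal points of $R$. By~\eqref{eq-adm} and~\eqref{eq-min} there are at most $4n^2$ of them. Let $(P,Q,T)$ be a minimal point, and put
$$
\alpha=P-a,\qquad\beta=Q-b,\qquad l=a+b-T.
$$
The same inequalities and the definition of $\sigma$ give
$$
0\le l\le\sigma(\alpha,\beta),\qquad 0\le\alpha\le\min\{A,b-l\},\qquad 0\le\beta\le\min\{B,a-l\}.
$$
As in the Gray--Wyner scheme~\cite{gw}, the messages will have a common part and two individual parts. Let $\rho=u^\alpha_{\le l}$. Let $\hat p$ consist of the first $a-l$ bits of $tu_{>l}$, and let $\hat q$ consist of the first $b-l$ bits of $sv_{>l}$. Put
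$$
p=\rho\,\hat p\,s_{\le\alpha},\qquad q=\rho\,\hat q\,t_{\le\beta}.
$$
Then $|p|=P$ and $|q|=Q$. The string $s_{\le\alpha}$ is a prefix of $\hat q$, and $t_{\le\beta}$ is a prefix of $\hat p$. Therefore
$$
C(p,q)\le l+(a-l)+(b-l)+O(\log n)=T+O(\log n).
$$
By (ii) we also have $C(p,q|X)=O(\log n)$.

It remains to decode. The first receiver knows $r$, $\kappa$ and $s_{\le\alpha}$. By Lemma~\ref{l-common}, these data and $l$ determine the bijection
$$
Y=tu\ \longmapsto\ \rho\,t\,u_{>l}
$$
of $\{0,1\}^{m+B}$. The message $p$ contains the first $a$ bits of the image of $Y$. This leaves $2^{m+B-a}$ candidates for $Y$, and the set of candidates does not depend on $\lambda$. A wrong candidate $\tilde Y$ agrees with the hash value $x'$ if and only if $\lambda(\tilde Y\oplus Y)$ begins with $m+B-a$ zeros. This has probability
$$
\frac{2^a-1}{2^{m+B}-1}\le2^{a-m-B}.
$$
So on average at most one wrong candidate survives the comparison with $x'$.

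The second receiver knows $r$, $\kappa$ and $t_{\le\beta}$. By Lemma~\ref{l-common}, these data and $\alpha,l$ determine the bijection $Z=sv\mapsto\rho\,s\,v_{>l}$. The same argument applies, with $\lambda'$ and $w'$.

By Markov's inequality, with probability at least $0.9$ the total number of surviving wrong candidates, over both receivers and all minimal points, is at most $80n^2$. In this case the right candidate is specified by $O(\log n)$ bits. By (ii), $C(y|p,x)$ and $C(z|q,w)$ are then $O(\log n)$, and (1) holds.

\paragraph{The lower bound.}
We first deal with schemes. The numbers $\eta$ and $k$ are those of Section~\ref{s-array}.

\begin{lemma}\label{l-scheme}
If $(P+2k,Q+2k,T+2k)$ dominates no point of $R$, then every $(P,Q,T)$-scheme serves $X$ with probability at most $4\eta$.
\end{lemma}
\begin{proof}
Let $S$ be such a scheme. It has at most $2^T$ pairs, so we may replace $P$ by $\min\{P,T\}$ and $Q$ by $\min\{Q,T\}$. If $P<a-k$ or $Q<b-k$, then by (iii) the probability in question is at most $2^{-k}\le\eta$. Otherwise both numbers
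$$
i=P+2k-a,\qquad j=Q+2k-b
$$
are at least $k$. The point $(a+i,b+j,T+2k)$ is not in $R$, which means that
\begin{equation}\label{eq-T}
T+2k<a+b-\sigma(i,j).
\end{equation}

Let us check that $i\le A$ and $j\le B$. The last coordinate of the point $(a+i,b+j,T+2k)$ is its largest one. So~\eqref{eq-T} gives $i<b$ and $j<a$. In the networks (e) and (f) we have $i\le c-a$, since otherwise the point would dominate the basic point $(c,b,\max\{b,c\})$. In the network (e) we have $j\le c-b$, since otherwise it would dominate $(a,c,c)$.

Let $L$ be the set of first components $p$ of $S$ with $U(p,x)=y$, and let $L'$ be the set of second components $q$ with $U(q,w)=z$. The scheme serves $X$ if and only if $L\times L'$ meets $S$. By (iii), the expected size of $L$ is at most $2^{P-a}=2^{i-2k}$, and that of $L'$ is at most $2^{j-2k}$. Replace $L$ by the empty set whenever $|L|>2^{i-k}$, and do the same with $L'$ whenever $|L'|>2^{j-k}$. Each replacement occurs with probability at most $2^{-k}$.

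By~\eqref{eq-T} we have $T<2n$, so the components of $S$ can be renamed by strings of length $2n$. In view of (i), for each fixed $\lambda,\lambda',\pi$ we obtain a test with list sizes $2^{i-k},2^{j-k}$. Apply Lemma~\ref{l-hybrid} to it and average over $\lambda,\lambda',\pi$. By (iv), the averaged probability of acceptance under $\Pr_0$ is at most $2^{T-a-b}$. Using~\eqref{eq-T} once more, we see that $S$ serves $X$ with probability at most
$$
2\cdot2^{-k}+2^{\sigma(i,j)+T-a-b}+\eta\le2\cdot2^{-k}+2^{-2k}+\eta\le4\eta,
$$
as claimed.
\end{proof}

Let $H$ consist of all triples with $P,Q\in\{0,\dots,2n,\infty\}$ and $T\in\{0,\dots,2n\}$ that satisfy the assumption of Lemma~\ref{l-scheme}. Then $|H|\le27n^3$. Hence the conclusion of Lemma~\ref{l-count} fails with probability at most $8\eta\cdot27n^3<0.3$. Let us derive (2) from this conclusion and the assertion about the parameters.

Given an $\eps$-decodable pair $(p,q)$, let $\Delta=O(\log(n+C(p,q)))$ be as in Lemma~\ref{l-count}, and put
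$$
P=C(p)+\eps+\Delta,\qquad Q=C(q)+\eps+\Delta,\qquad T=I(p,q:X)+2\eps+\Delta.
$$
We may assume that $d_0$ is so large that $T\ge0$. If $T>2n$, then by Lemma~\ref{l-cut} the point $(P,Q,T)$ dominates $(a,b,a+b)$ after a shift by $O(\log n)$, and we are done.

Let $T\le2n$. Replace each of $P,Q$ that exceeds $2n$ by $\infty$. The resulting triple violates~\eqref{eq-count}, so it is not in $H$. Thus after a shift by $2k$ it dominates a minimal point of $R$. All coordinates of a minimal point are at most $2n$, so the same is true before the replacement. Therefore $(P+2k,Q+2k,T+2k)\in R$, which is (2).

The three probabilities of failure add up to less than 1. Hence some value of $X$ has all the required properties, and Theorem~\ref{th-main} is proved.\qed

\begin{remark}
For logarithmic accuracy, the length $O(n^2)$ is optimal up to a factor $O(\log^2n)$. To see this, take the example from the Introduction with $h=\lfloor n/2\rfloor$. Let $D$ be a large multiple of $\lceil\log n\rceil$ and let $J=\lfloor n/(10D)\rfloor$. For arbitrary bits $\zeta_{ij}$, $0\le i,j<J$, let $\varphi$ equal $D(4J-2i-2j+\zeta_{ij})$ on the square $[iD,(i+1)D)\times[jD,(j+1)D)$, and let it vanish outside these squares. This gives $2^{J^2}$ admissible sets, no two of which are $(D-1)$-close. They require different tuples, so some of them require strings of length $\Omega(n^2/\log^2n)$.
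\end{remark}

\subsection{The largest gap in the networks (e) and (f)}

Theorem~\ref{th-main} does not try to save on the length of the strings. We now compare the gap with that length, as is done in~\cite{ver}. The excesses were defined in Section~\ref{s-prev}.

\begin{theorem}\label{th-gap}
Let $n,\delta,\eps$ be natural numbers with $\delta+3\eps\le n$.

(1) There are strings $x,y,z$ of length $n$ with the following properties in both networks (e) and (f). The minimal private disclosure $M-c$ is $O(1)$. For every $\eps$-decodable pair with
$$
C(p)\le C(y|x)+\delta,\qquad C(q)\le C(z|w)+\delta,
$$
both the total and the private excess are at least $n-\delta-3\eps-O(\log n)$.

(2) For all strings $x,y,z$ of length at most $n$, in each of the networks (e) and (f) there is an $\eps+O(\log n)$ information transmission with
$$
C(p)\le C(y|x)+\delta+O(\log n),\qquad C(q)\le C(z|w)+O(\log n)
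$$
for which both excesses are at most $n-\delta-3\eps+O(\log n)$.
\end{theorem}

For $\delta,\eps=O(\log n)$, the first part gives a triple for which nearly shortest messages reveal all but $O(\log n)$ bits of $x$, although longer messages can reveal only $O(\log n)$ bits about it.

For $\delta=\eps$ we are in the setting of~\cite{ver}. The theorem then says that the least length at which an excess of $\eps$ can be forced is $5\eps+O(\log\eps)$, for both networks and both disclosures. For the private disclosure this improves the length $9\eps$ from~\cite{ver}, at the price of logarithmic rather than constant accuracy. For the total disclosure the length $5\eps$ already appears in~\cite{ver}, and what is new is that it cannot be lowered.

\begin{proof}
(1) We may assume that $n$ is large. In this proof let $k=\lceil d\log n\rceil$ for a large constant $d$, and put
$$
P=n+\delta+\eps+k,\qquad T=2n-k.
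$$
We will let $z=G(x,y,s)$, where $x,y\in\{0,1\}^n$ and $s\in\{0,1\}^{\delta+\eps+2k}$ are uniform and independent, and $G$ takes values in $\{0,1\}^n$. The function $G$ has $K=2^{n+P+k}$ arguments.

Call a set of triples of $n$-bit strings \emph{cheap} if, for one of the two networks, it has the form
$$
\{(x,y,z): y=f(p,x)\text{ and }z=f'(q,w)\text{ for some }(p,q)\in S\}.
$$
Here $S$ is a set of at most $2^T$ pairs of $P$-bit strings, and $f,f'$ are arbitrary functions from $\{0,1\}^P\times\{0,1\}^n$ to $\{0,1\}^n$. The triples of $n$-bit strings served by a $(P,P,T)$-scheme lie in a cheap set. A cheap set has at most $2^{n+T}$ elements, so its density is at most $2^{-k}$. It is described by $O(n2^{n+P})=O(n2^{-k}K)$ bits.

Choose $G$ at random. For a fixed cheap set, the $K$ events ``$(x,y,G(x,y,s))$ belongs to the set'' are independent, and their average probability is at most $2^{-k}\le1/50$. By Hoeffding's inequality, more than $K/25$ of them occur with probability at most $\exp(-K/5000)$. This is less than the reciprocal of the number of cheap sets. So for some $G$ every cheap set contains the random triple $(x,y,z)$ with probability at most $1/25$. Take the first such $G$; it is computable from $n,\delta,\eps$.

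Apply Lemma~\ref{l-count} to each of the two networks, with $H=\{(P,P,T)\}$ and $\gamma=1/25$. Both conclusions hold with probability at least $21/25$. Also $C(y|x)\ge n-2$ with probability at least $3/4$. Fix a triple with all these properties. In both networks its parameters satisfy
$$
b\le n+O(1)\le c+O(1),\qquad c\le|y|+|s|+O(\log n)=n+\delta+\eps+O(\log n).
$$
Thus $M-c=O(1)$ and $M\le n+\delta+\eps+O(\log n)$.

Let $(p,q)$ be as in the statement. Then $C(p),C(q)\le n+\delta+O(1)$, so the premise of~\eqref{eq-count} holds if $d$ is large enough. Hence $I(p,q:X)\ge2n-2\eps-O(\log n)$, and the total excess is at least $n-\delta-3\eps-O(\log n)$. By~\eqref{eq-priv}, the private excess is at least the total excess minus $O(\log n)$.

\medskip
(2) Let $a,b,c$ be the parameters of the tuple. We omit terms of order $O(\log n)$.

Case 1: $c\le a+\delta+\eps$. Take the transmission that Lemma~\ref{l-basic} gives for the basic point $(c,b,M)$. By Lemma~\ref{l-cut}, neither of its excesses is positive. Delete the last $\eps$ bits of $p$ (all of them, if there are fewer). This does not increase the disclosures, and now $|p|\le a+\delta$. The deleted bits are supplied by the advice.

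Case 2: $c>a+\delta+\eps$. Put $a'=\max\{a-\eps,0\}$ and $b'=\max\{b-\eps,0\}$. Let $p$ be the prefix of length $a'$ of a Muchnik code of $y$ for the conditions $x$ and $[x,z]$. Then let $q$ be the prefix of length $b'$ of a Muchnik code of $[w,z]$ for the conditions $w$ and $[x,p]$. This is an $\eps$ information transmission with $C(p)\le a$, $C(q)\le b$ and $C(p,q)\le a'+b'$.

By~\eqref{eq-prefix} we have $C(p|x)=a'$. We claim that
$$
C(w,z|x,p)\ge\min\{b,c-a'\}.
$$
In the network (f) the left hand side is $C(y,z|x,p)\ge c-a'$. In the network (e) we have $C(y|x,z)=c-b$, and so by~\eqref{eq-prefix} the left hand side is
$$
C(z|x,p)=C(z|x)+C(p|x,z)-C(p|x)\ge b+\min\{a',c-b\}-a'=\min\{b,c-a'\}.
$$
This proves the claim. Applying~\eqref{eq-prefix} to $q$, we now get
$$
C(p,q|x)=C(p|x)+C(q|x,p)\ge\min\{a'+b',c\}.
$$
So the total disclosure is at most $a'+b'$, and the private disclosure is at most $\max\{a'+b'-c,0\}$. As $M\ge c$, both excesses are at most $\max\{a'+b'-M,0\}$.

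If $a'=0$ or $b'=0$, this maximum is zero, since $M\ge a$ and $M\ge b$. Otherwise
$$
a'+b'-M\le a+b-2\eps-c<b-\delta-3\eps\le n-\delta-3\eps,
$$
which completes the proof.
\end{proof}

\section{Open questions}

1) Theorem~\ref{th-main} prescribes only the parameters $a,b,c$, and it gives the receivers a long common key. Which regions are possible when the complexities of all the strings and of all their tuples are prescribed, in particular when $C(x)$ is small?

2) In the network (a) the private disclosure $I(p,q:x,w)$ differs from the total one by about $C(y,z|x,w)$, which our construction does not prescribe. Which admissible sets remain possible for a given value of this quantity?

3) The functions in Lemma~\ref{l-hybrid} are found by exhaustive search. Is there an explicit, say algebraic, family of tuples with the same regions?

\begin{thebibliography}{99}

\bibitem{bglvz}
C.~H. Bennett, P. G\'acs, M. Li, P. Vit\'anyi, W. Zurek.
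Information distance.
\emph{IEEE Trans. Inform. Theory} 44 (1998), 1407--1423.

\bibitem{cw}
J.~L. Carter, M.~N. Wegman.
Universal classes of hash functions.
\emph{J. Comput. System Sci.} 18 (1979), 143--154.

\bibitem{gw}
R.~M. Gray, A.~D. Wyner.
Source coding for a simple network.
\emph{Bell System Tech. J.} 53 (1974), 1681--1721.

\bibitem{hoef}
W. Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.

\bibitem{muchnik}
An.~A. Muchnik.
Conditional complexity and codes.
\emph{Theoret. Comput. Sci.} 271 (2002), 97--109.

\bibitem{much}
An.~A. Muchnik.
Kolmogorov complexity and cryptography.
\emph{Trudy Mat. Inst. Steklova} 274 (2011), 210--221; arXiv:1106.5433.

\bibitem{romzim}
A. Romashchenko, M. Zimand.
An operational characterization of mutual information in algorithmic information theory.
ECCC Report TR18-043, 2018.

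\bibitem{shen}
A. Shen.
Multisource information theory.
ECCC Report TR06-006, 2006.

\bibitem{SUV}
A. Shen, V.~A. Uspensky, N. Vereshchagin.
\emph{Kolmogorov Complexity and Algorithmic Randomness}.
American Mathematical Society, 2017.

\bibitem{ver}
N. Vereshchagin.
Information disclosure in the framework of Kolmogorov complexity.
\emph{Theoret. Comput. Sci.} 940 (2023), 108--122; arXiv:2108.01685.

\bibitem{vermuch}
N.~K. Vereshchagin, An.~A. Muchnik.
On joint conditional complexity (entropy).
\emph{Trudy Mat. Inst. Steklova} 274 (2011), 103--118.

\bibitem{vv}
N.~K. Vereshchagin, P. Vit\'anyi.
Rate distortion and denoising of individual data using Kolmogorov complexity.
\emph{IEEE Trans. Inform. Theory} 56 (2010), 3438--3454.

\bibitem{yao}
A.~C. Yao.
Theory and applications of trapdoor functions.
In \emph{Proc. 23rd IEEE Symposium on Foundations of Computer Science}, 1982, 80--91.

\end{thebibliography}

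\end{document}
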